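# Cores for Randomized Hamiltonian Monte Carlo with rough forces: the threshold is half a derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the critical regularity of the force at which test functions stop being a core for the generator of Randomized Hamiltonian Monte Carlo. If the force lies in $H^s_{\rm loc}$ for some $s>1/2$, then Newton's equations have a unique measure-preserving flow, the Liouville equation has at most one locally square-integrable solution for given data, and $C_c^\infty$ is a core in $L^2$ of the Gibbs measure. The first two statements extend to bounded time-dependent forces which need not be gradients, and they lower the exponent $3/4$ of Champagnat and Jabin. The exponent $1/2$ is sharp. In every dimension $d\ge2$ we construct a potential whose gradient is Hölder continuous of every order below $1/2$, for which the core property fails and trajectories are non-unique on a set of initial conditions of positive measure.

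## 1 Introduction

Many Markov chain Monte Carlo algorithms sample from a density proportional to $e^{-U}$ by moving a particle under the force $F=-\nabla U$. Randomized Hamiltonian Monte Carlo (RHMC) [6] is the piecewise-deterministic Markov process (PDMP) which follows Newton's equations and refreshes the momentum at Poisson times.

Such a process is mostly studied through computations with its generator on test functions, as in the theory of hypocoercivity [5]. These computations are conclusive when the test functions form a core. Holderrieth [18] obtained this property for RHMC with a Lipschitz force, using a Grönwall bound on the Jacobian of the flow. Related results for RHMC and other PDMPs are in [4, 10, 14].

For a Hölder force, single trajectories can be non-unique, as the potential $-|q|^{1+\beta}$ shows at the origin. One therefore looks for a flow defined almost everywhere, and for a core in $L^2$ of the Gibbs measure. DiPerna and Lions [12] constructed such flows for $W^{1,1}$ vector fields, and Bouchut [7] and Ambrosio [2] extended the theory to bounded variation. All these results use a full derivative of $F$. Champagnat and Jabin [9] found that Newton's equations need less: they constructed a flow, stable under regularization, for $F\in H^{3/4}\cap L^\infty$. To our knowledge, $3/4$ has remained the best exponent in dimension $d\ge2$, and uniqueness of signed solutions of the Liouville equation, which the core property requires, was not known for any exponent below one.

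We show that the critical exponent is $1/2$.

* If $F\in H^s_{\rm loc}$ with $s>1/2$, then the flow is unique, weak solutions are unique, and $C_c^\infty$ is a core (Theorems 4.2 and 5.2).
* In every dimension $d\ge 2$, the core property and uniqueness of weak solutions fail for a gradient force which is Hölder continuous of every order below $1/2$ (Theorem 6.1).

The endpoint $s=1/2$ is left open.

The gain comes from integrating $DF$ along trajectories, an idea due to [9]; see also [8]. By duality this is a question of velocity averaging. Averaging gains half a derivative for free transport [17], but only a quarter when the force term is treated as a source [13]. We recover every exponent below one half, outside a small set of trajectories, with a two-particle version of the commutator method of Jabin, Lin and Tadmor [19]. The new ingredient is a correction of the relative momentum by the time integral of the relative force. It allows the averaging estimate to improve itself. It also gives a mollifier for which the commutator argument of [12] works with half a derivative. The counterexample accumulates finer and finer structures near a hyperplane, in the manner of [1, 11], but builds them from central potentials.

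Section 2 contains the definitions. In Section 3 we prove the inequality which replaces the Grönwall bound. Section 4 deduces uniqueness of weak solutions and of the flow, and Section 5 the core theorem. The counterexample is in Section 6. Section 7 treats the leapfrog integrator and the martingale problem.

## 2 Hamiltonian dynamics with a rough force

Write $z=(q,p)\in\mathbb R^{2d}$ and $I=[0,T]$. Let $F:I\times\mathbb R^d\to\mathbb R^d$ be Borel. A *trajectory* is an absolutely continuous curve $\gamma_t=(q_t,p_t)$ with
$$\dot q_t=p_t,\qquad \dot p_t=F(t,q_t)\qquad\text{for a.e. }t\in I .$$
The Liouville operator is $X=\langle p,\nabla_q\rangle+\langle F,\nabla_p\rangle$. We write $\|G\|_\sigma$ for the norm of $L^2(I;H^\sigma(\mathbb R^d))$.

**Assumption 2.1 (Regularity).** There is $s\in(1/2,1)$ such that $\|\chi F\|_s<\infty$ for all $\chi\in C_c^\infty(\mathbb R^d)$.

For example, every time-independent force which is locally Hölder continuous of order greater than $1/2$ is allowed.

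**Definition 2.2.**

1. A *flow* is a Borel map $z\mapsto(\varphi_t(z))_{t\in I}$ which assigns to almost every $z$ a trajectory starting at $z$, and satisfies $(\varphi_t)_\#dz\le C\,dz$ for some $C$ and all $t$.
2. A *bundle* is a finite Borel measure $\mathbf P$ on $C(I;\mathbb R^{2d})$ such that, for some $R$ and $C$, almost every $\gamma$ is a trajectory with $\sup_t|\gamma_t|\le R$, and the image of $\mathbf P$ under $\gamma\mapsto\gamma_t$ is at most $C\,dz$ for all $t$.
3. A *weak solution* with datum $f_0\in L^2_{\rm loc}(\mathbb R^{2d})$ is a function $f$, square integrable on bounded subsets of $I\times\mathbb R^{2d}$, such that
$$\int_0^T\!\!\int f\,(\partial_t+X)\Phi\,dz\,dt+\int f_0\,\Phi(0,\cdot)\,dz=0\qquad\text{for all }\Phi\in C_c^\infty([0,T)\times\mathbb R^{2d}).\tag{2.1}$$

Restrictions of bundles are bundles. Every bundle satisfies
$$\int|G(q_t+h)|^2\,d\mathbf P\le C\|G\|^2_{L^2(\mathbb R^d)}\qquad(t\in I,\ h\in\mathbb R^d).\tag{2.2}$$

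For sampling we use the following setting.

**Assumption 2.3 (Potential).** $F=-\nabla U$, where $U\in H^1_{\rm loc}(\mathbb R^d)$ is locally bounded, $U(q)\to\infty$ as $|q|\to\infty$, and $e^{-U}$ is integrable.

Put $H=U(q)+|p|^2/2$, and normalize $U$ so that $\mu=e^{-H}dz$ is a probability measure. Fix $\lambda_{\rm ref}\ge0$ and $\alpha\in[0,1]$. Given a flow which preserves $\mu$, the RHMC process starts from an absolutely continuous law and follows the flow. At rate $\lambda_{\rm ref}$ it replaces $p$ by $\alpha p+\sqrt{1-\alpha^2}\,\xi$, where $\xi\sim\mathcal N(0,I_d)$. Its law stays absolutely continuous, so it is defined almost surely. Let $Q$ be the Markov operator of the refreshment, which preserves $\mu$. The formal generator is
$$\mathcal A=X+\lambda_{\rm ref}(Q-\mathrm{Id})\qquad\text{on }C_c^\infty(\mathbb R^{2d}).$$

We use three standard facts about operators and semigroups [15].

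* **(S1)** A densely defined skew-symmetric operator $X$ has skew-adjoint closure if and only if $\lambda-X$ and $\lambda+X$ have dense range for some $\lambda>0$. The closure then generates a unitary group.
* **(S2)** A bounded perturbation of the generator of a strongly continuous semigroup is again a generator, with the same domain and the same cores. Its semigroup is given by the Dyson–Phillips series.
* **(S3)** Let $G$ generate a contraction semigroup and let $D$ be a core. If $G_n$ generate contraction semigroups and $G_n\phi\to G\phi$ on $D$, then $e^{tG_n}\to e^{tG}$ strongly (Trotter–Kato). If $V_h$ are contractions and $(V_h\phi-\phi)/h\to G\phi$ on $D$, then $V_{t/n}^n\to e^{tG}$ strongly (Chernoff).

## 3 Averaged Jacobi inequality

In this section Assumption 2.1 holds and $\mathbf P$ is a bundle. After multiplying $F$ by a cut-off function equal to one on $\{|q|\le R+2\}$, we may assume $\|F\|_s<\infty$. Constants may depend on $d$, $T$, $F$, $\mathbf P$ and the Sobolev exponents, but never on the scale $\ell\in(0,1)$.

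For $G\in L^2(I\times\mathbb R^d)$ put
$$\mathcal R_tG(\gamma)=\int_0^tG(r,q_r)\,dr .$$
We say that $\mathbf P$ *gains $\sigma$ derivatives* if
$$\|\mathcal R_TG\|_{L^2(\mathbf P)}\le C\|G\|_{-\sigma}\qquad\text{for all }G\in L^2(I\times\mathbb R^d).\tag{3.1}$$
The bound then holds for $\mathcal R_t$ as well, since $G$ can be multiplied by $\mathbf 1_{[0,t]}$. By (2.2), every bundle gains $0$ derivatives.

Let $F^\ell$ be the part of $F$ with spatial frequencies $|\xi|\le\ell^{-2}$, and put $\tilde F=F-F^\ell$. Then $F^\ell\in L^2(I;C_b^k)$ for all $k$, and
$$\|\tilde F\|_0\le C\ell^{2s}\le C\ell .\tag{3.2}$$
The *corrector* of a trajectory $\gamma$ is
$$a_t(h)=\int_0^t\big[F^\ell(r,q_r+h)-F^\ell(r,q_r)\big]dr,\qquad\text{so that}\qquad Da_t(h)=\int_0^tDF^\ell(r,q_r+h)\,dr .$$
For a second point $z'=(q',p')$ we use the coordinates
$$h=q'-q_t,\qquad v=p'-p_t,\qquad w=v-a_t(h).\tag{3.3}$$
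Let a dot denote the operator $\partial_t+X$ in the variables $(t,z')$. This is also the time derivative when $z'$ moves along a trajectory. A direct computation gives
$$\dot h=v,\qquad \dot w=\tilde F(t,q')-\tilde F(t,q_t)-Da_t(h)\,v.\tag{3.4}$$
Thus $F^\ell$ enters only through its time integral.

Fix an even function $\psi\in C_c^\infty(\{|x|<1\})$ with $\psi\ge0$ and $\int\psi=1$. Put $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$ and $\Psi=\psi_\ell*\psi_\ell$, and define
$$M(h,v)=-\ell\,\frac{\langle D^2\Psi(h)v,v\rangle}{|v|^{d+1}} .$$
This kernel is locally integrable.

**Lemma 3.1 (Positivity).** *Let $f$ be a bounded real function supported in $\{|z|\le R\}$, and let $\rho=\int f\,dp$. Then*
$$\iint M(q'-q,p'-p)f(z)f(z')\,dz\,dz'\ge c\,\ell\,\|\nabla\psi_\ell*\rho\|_{L^2}^2,\qquad c=c(d,R)>0.$$

*Proof.* For a unit vector $e$ let $g_e=\partial_e\psi_\ell*f$, with convolution in $q$. Write $p'=p+re$ with $r\in\mathbb R$ and $e\in S^{d-1}$, and integrate by parts in $q$. The left side becomes
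$$\frac\ell2\int_{S^{d-1}}\iiint g_e(q,p)\,g_e(q,p+re)\,dr\,dp\,dq\,de
=\frac\ell2\int_{S^{d-1}}\int\int_{e^\perp}\Big(\int_{\mathbb R}g_e(q,y+re)\,dr\Big)^2dy\,dq\,de .$$
Only $|y|\le R$ contributes. By the Cauchy–Schwarz inequality, the integral over $e^\perp$ is at least $c\,(\partial_e\psi_\ell*\rho)^2(q)$. Now integrate over $q$ and $e$. ∎

**Lemma 3.2 (Self-improvement).** *Suppose that $\mathbf P$ gains $\sigma$ derivatives, where $0\le\sigma\le1-s$. Let $\sigma'<\sigma+s-\frac12$ and $\varepsilon>0$. Then there is a Borel set $\Gamma$ with $\mathbf P(\Gamma^c)<\varepsilon$ such that $\mathbf P|_\Gamma$ gains $\sigma'$ derivatives.*

*Proof.* Let $\ell=2^{-j}$ with $j\ge1$, and put $\theta=\ell^{2(\sigma+s)-1}\in[\ell,1]$. We have
$$\|DF^\ell\|_{-\sigma}\le C\ell^{-2(1-s-\sigma)}=C\theta/\ell .$$
Apply (3.1) to the translates of $DF^\ell$ and use $a_t(0)=0$. For $t\in I$ and $|h|\le2\ell$ this gives
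$$\|Da_t(h)\|_{L^2(\mathbf P)}\le C\theta/\ell,\qquad\|a_t(h)\|_{L^2(\mathbf P)}\le C\theta.\tag{3.5}$$

*Step 1: an interaction functional.* Put
$$[w]=(|w|^2+\theta^2)^{1/2},\qquad W(w)=\frac{w}{[w]^{d+1}},\qquad W_0(w)=\frac{w}{|w|^{d+1}} .$$
For two trajectories $\gamma,\gamma'$, take the coordinates (3.3) with $z'=\gamma'_t$ and define
$$K_t(\gamma,\gamma')=-\ell\,\langle\nabla\Psi(h),W(w)\rangle .$$
This function is absolutely continuous in $t$. For almost every $(t,\gamma,\gamma')$ we have $v\neq0$ and $\dot K_t=M(h,v)+E_t$, where
$$E_t=\ell\,\langle D^2\Psi(h)v,\,W_0(v)-W(w)\rangle-\ell\,\langle\nabla\Psi(h),\,DW(w)\dot w\rangle .$$
Hence
$$\Big|\int_0^TM(q'_t-q_t,p'_t-p_t)\,dt\Big|\le\mathcal E_j(\gamma,\gamma'):=|K_0|+|K_T|+\int_0^T|E_t|\,dt.\tag{3.6}$$

*Step 2: the size of the error.* We claim that
$$\iint\mathcal E_j\,d\mathbf P\,d\mathbf P\le Cj\,\theta/\ell.\tag{3.7}$$
The functions $\ell|\nabla\Psi|$ and $\ell^2|D^2\Psi|$ are bounded by $C\ell^{-d}\mathbf 1_{|h|\le2\ell}$. Moreover $|W(w)|\le[w]^{-d}$ and $|DW(w)|\le C[w]^{-d-1}$. For any $a\in\mathbb R^d$ and $w=v-a$ we have
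$$\begin{aligned}
&\int_{|v|\le2R}[w]^{-d}\,dv\le Cj, &&\int_{\mathbb R^d}|v|\,|W_0(v)-W(v)|\,dv\le C\theta,\\
&|v|\,|W(v)-W(w)|\le C|a|\big([v]^{-d}+[w]^{-d}\big),\qquad &&|v|\,|DW(w)|\le C\Big(1+\frac{|a|}\theta\Big)[w]^{-d}.
\end{aligned}$$
The first bound uses $\theta\ge2^{-j}$. The second follows by scaling, since for $\theta=1$ the integrand is $O(|v|^{1-d})$ at zero and $O(|v|^{-d-1})$ at infinity. The third follows from the mean value theorem if $|v|\ge2|a|$, and from the triangle inequality otherwise. The fourth uses $|v|\le[w]+|a|$ and $[w]\ge\theta$.

Both $K_t$ and $E_t$ depend on $\gamma'$ only through $z'=\gamma_t'$, whose distribution has bounded density and is supported in $\{|z'|\le R\}$. Fix $\gamma$, insert (3.4), and integrate first in $v$, keeping $h$ and hence $a_t(h)$ fixed. We get $\int|K_t|\,\mathbf P(d\gamma')\le Cj$ and
$$\int|E_t|\,\mathbf P(d\gamma')\le\frac{Cj}{\ell^{d}}\int_{|h|\le2\ell}\Big[\frac{\theta+|a_t(h)|}\ell+\Big(1+\frac{|a_t(h)|}\theta\Big)|Da_t(h)|+\frac{|\tilde F(t,q_t+h)|+|\tilde F(t,q_t)|}\theta\Big]dh .$$
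Now integrate in $t$ and $\gamma$. By (3.5) and the Cauchy–Schwarz inequality, the first two terms in the bracket contribute at most $C\theta/\ell$. By (2.2) and (3.2), the last contributes at most $C\ell/\theta\le C$. This proves (3.7).

*Step 3: removing a small set.* Let $\Gamma$ be the set of $\gamma$ such that
$$\int\big(\mathcal E_j(\gamma,\gamma')+\mathcal E_j(\gamma',\gamma)\big)\mathbf P(d\gamma')\le\Lambda j^3\theta/\ell\qquad\text{for all }j\ge1 .$$
By (3.7) and Markov's inequality, $\mathbf P(\Gamma^c)\le C\Lambda^{-1}\sum_jj^{-2}$. Choose $\Lambda$ so that this is less than $\varepsilon$.

Let $u$ be a bounded real Borel function on paths which vanishes outside $\Gamma$. Let $f_t$ be the density of the image of $u\mathbf P$ under $\gamma\mapsto\gamma_t$, and let $\rho_t=\int f_t\,dp$. Apply Lemma 3.1 to $f_t$ and integrate in $t$. By (3.6) and $2|u(\gamma)u(\gamma')|\le u(\gamma)^2+u(\gamma')^2$,
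$$c\,\ell\int_0^T\|\nabla\psi_\ell*\rho_t\|_{L^2}^2\,dt\le\iint\mathcal E_j\,|u(\gamma)u(\gamma')|\,d\mathbf P\,d\mathbf P\le\Lambda j^3\frac\theta\ell\,\|u\|^2_{L^2(\mathbf P)} .$$
For $|\xi|\le1$ we have $\int e^{-i\langle\xi,x\rangle}\psi(x)\,dx\ge\cos1$. Therefore
$$\int_0^T\!\!\int_{2^{j-1}\le|\xi|\le2^j}|\hat\rho_t(\xi)|^2\,d\xi\,dt\le C\Lambda j^3\,2^{-2j(\sigma+s-1/2)}\|u\|^2_{L^2(\mathbf P)} .$$
The frequencies $|\xi|\le1$ are controlled by the dual form of (2.2). Summing over $j$ gives $\|\rho\|_{\sigma'}\le C\|u\|_{L^2(\mathbf P)}$. Since
$$\int u\,\mathcal R_TG\,d\mathbf P=\int_0^T\!\!\int G\rho\,dq\,dt,$$
the lemma follows by duality. ∎

**Proposition 3.3 (Averaged Jacobi inequality).** *Let $1-s<\sigma<\frac12$ and $\varepsilon>0$. There is a Borel set $\Gamma$ with $\mathbf P(\Gamma^c)<\varepsilon$ such that $\mathbf P|_\Gamma$ gains $\sigma$ derivatives and*
$$\sup_{0<\ell<1}\ \sup_{h\in\mathbb R^d}\ \int_\Gamma\ \sup_{t\in I}\Big|\int_0^tDF^\ell(r,q_r+h)\,dr\Big|^2d\mathbf P<\infty.\tag{3.8}$$

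*Proof.* Start from the exponent $0$. Lemma 3.2 allows us to increase it by $\frac12(s-\frac12)$ at a time, so we reach $1-s$ after finitely many steps. One more step reaches $\sigma$. Each step removes a set of arbitrarily small measure, which proves the first claim.

Decompose $G\in L^2$ into pieces $G_j$ with frequencies $2^{j-1}<|\xi|\le2^j$ for $j\ge1$, and $|\xi|\le1$ for $j=0$. Let $\mathcal J_m$ be the partition of $I$ into $2^m$ equal intervals. With norms in $L^2(\mathbf P|_\Gamma)$, (3.1) and (2.2) give
$$\sum_{J\in\mathcal J_m}\Big\|\int_JG_j(r,q_r)\,dr\Big\|^2\le C2^{-2j\sigma}\|G_j\|_0^2,\qquad\sum_{J\in\mathcal J_j}\Big\|\int_J|G_j(r,q_r)|\,dr\Big\|^2\le C2^{-j}\|G_j\|_0^2 .$$
Every interval $[0,t]$ is the union of at most one interval from each of $\mathcal J_0,\dots,\mathcal J_j$ and a part of one more interval from $\mathcal J_j$. Hence
$$\big\|\sup_t|\mathcal R_tG_j|\big\|\le C(j+1)2^{-j\sigma}\|G_j\|_0\le C(j+1)2^{-j(\sigma+s-1)}\|G\|_{s-1}.$$
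The right side is summable in $j$. Apply this to the translates of $DF^\ell$, for which $\|DF^\ell\|_{s-1}\le C\|F\|_s$. ∎

## 4 Weak solutions and the flow

We now test a weak solution against a small bump which travels with a trajectory and is sheared by its corrector.

**Proposition 4.1.** *Let Assumption 2.1 hold. Let $f$ be a weak solution with datum $f_0$, and let $\mathbf P$ be a bundle. Then $f(t,\gamma_t)=f_0(\gamma_0)$ for $dt\otimes\mathbf P$-almost every $(t,\gamma)$.*

*Proof.* We only use (2.1) in the region $|q|<R+2$, so we may cut off $F$ as in Section 3. Since $\varepsilon$ is arbitrary in Proposition 3.3, we may assume that (3.8) holds with $\Gamma$ the whole space. Put
$$a^*(h)=\sup_t|a_t(h)|,\qquad N(h)=\sup_t|Da_t(h)| .$$
For fixed $\gamma$ and $\ell$, the function $a^*$ is Lipschitz and $|\nabla a^*|\le N$ almost everywhere. By (3.8),
$$\|N(h)\|_{L^2(\mathbf P)}\le C,\qquad\|a^*(h)\|_{L^2(\mathbf P)}\le C|h|.\tag{4.1}$$

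Fix $\Lambda\ge1$ and let $\zeta(x)=\min\{1,(2-x)_+\}$. In the coordinates (3.3) define
$$\chi(h)=\psi_\ell(h)\,\zeta\Big(\frac{a^*(h)}{\Lambda\ell}\Big),\qquad\Phi(t,z')=\chi(h)\,\psi_\ell(w).$$
The factor $\zeta$ removes the values of $h$ at which the shear is large. It does not depend on $t$, so the mass $m=\int\Phi\,dz'=\int\chi\,dh\in[0,1]$ is constant in time. By (4.1) and Chebyshev's inequality,
$$\int(1-m)\,d\mathbf P\le C\Lambda^{-2}.\tag{4.2}$$

By (3.4), the function $S=(\partial_t+X)\Phi$ equals
$$S=\langle v,\nabla\chi(h)\rangle\,\psi_\ell(w)+\chi(h)\big\langle\nabla\psi_\ell(w),\,\tilde F(t,q_t+h)-\tilde F(t,q_t)-Da_t(h)v\big\rangle .$$
Both $\Phi$ and $S$ vanish almost everywhere outside the set $B=\{|h|\le\ell,\ |v|\le3\Lambda\ell\}$. Consequently
$$|\Phi|+|S|\le C_\Lambda\,\ell^{-2d}\,\mathbf 1_B\Big(1+N(h)+\frac{|\tilde F(t,q_t+h)|+|\tilde F(t,q_t)|}\ell\Big).\tag{4.3}$$
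By (4.1), (2.2) and (3.2), the last factor is bounded in $L^2(dt\otimes\mathbf P)$, uniformly in $h$ and $\ell$. Moreover $\int S\,dz'=0$ for almost every $t$, because $m$ is constant and $X$ is divergence free.

Let $\eta\in C_c^\infty([0,T))$. For $\mathbf P$-almost every $\gamma$ we have $\dot p\in L^2(I)$. Then $\eta\Phi$ is continuous and compactly supported, with bounded spatial gradient and square-integrable time derivative. By mollification it is admissible in (2.1). Put
$$\Delta(\gamma)=\int_0^T\eta'(t)f(t,\gamma_t)\,dt+\eta(0)f_0(\gamma_0).$$
Using $\int\Phi\,dz'=m$ and $\int S\,dz'=0$, we can write (2.1) as
$$-m\Delta=\int_0^T\!\!\int\big(f(t,z')-f(t,\gamma_t)\big)(\eta'\Phi+\eta S)\,dz'dt+\eta(0)\int\big(f_0(z')-f_0(\gamma_0)\big)\Phi(0,z')\,dz' .$$
Substitute $z'=\gamma_t+y$ with $y=(h,v)\in B$. For fixed $y$, apply (4.3) and the Cauchy–Schwarz inequality in $(t,\gamma)$. With $B_R=\{|z|\le R\}$, the bound on the marginals of $\mathbf P$ gives
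$$\int m|\Delta|\,d\mathbf P\le C_{\Lambda,\eta}\sup_{|y|\le4\Lambda\ell}\Big(\|f(\cdot,\cdot+y)-f\|_{L^2(I\times B_R)}+\|f_0(\cdot+y)-f_0\|_{L^2(B_R)}\Big).$$
The right side tends to zero as $\ell\to0$. Since $\Delta$ depends on neither $\ell$ nor $\Lambda$, (4.2) yields $\int\min(1,|\Delta|)\,d\mathbf P\le C\Lambda^{-2}$. Letting $\Lambda\to\infty$ gives $\Delta=0$ almost everywhere.

Finally, $\Delta=\int_0^T\eta'(t)\big(f(t,\gamma_t)-f_0(\gamma_0)\big)dt$. Let $\eta$ run through a countable family whose derivatives are dense in $L^2(I)$. ∎

**Theorem 4.2.** *Let Assumption 2.1 hold. Suppose that $F$ is bounded or that Assumption 2.3 holds. Then there is a flow $\varphi$, it is unique up to a null set of initial points, and each $\varphi_t$ preserves Lebesgue measure. Every weak solution satisfies*
$$f(t,\varphi_t(z))=f_0(z)\qquad\text{for a.e. }(t,z).\tag{4.4}$$
*In particular, a weak solution is determined by its datum.*

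*Proof.* We follow Ambrosio's method [2] of working with measures on trajectories.

*Step 1: there is a measure $\mathbf M$ on trajectories whose time marginals all equal $dz$.*

Under Assumption 2.3, write $1=\sum_n\zeta_n(H)$ with $0\le\zeta_n\in C_c^\infty(\mathbb R)$. Since $XH=0$, each $\zeta_n(H)\,dz$ is a compactly supported stationary solution of the continuity equation. The superposition principle [3, Theorem 8.2.1] states that a narrowly continuous probability solution of a continuity equation, for which the velocity field is square integrable, is the family of marginals of a probability measure on integral curves. Apply it to each nonzero term after normalization, and add the results with their weights.

If $F$ is bounded, take smooth $F_n\to F$ in $L^1_{\rm loc}$ with $|F_n|\le\|F\|_\infty$. Let $\mathbf M_n$ be the image of $dz$ under the flow of $F_n$. These measures live on the locally compact space of curves for which $\dot q=p$ and $p$ is $\|F\|_\infty$-Lipschitz. On this space the maps $\gamma\mapsto\gamma_t$ are proper. So a subsequence converges vaguely to a measure $\mathbf M$ with marginals $dz$. For $0\le\chi\in C_c(\mathbb R^{2d})$ and any bounded continuous $F'$, passing to the limit gives
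$$\int\chi(\gamma_0)\Big|p_t-p_0-\int_0^tF'(r,q_r)\,dr\Big|\,d\mathbf M\le C\|F-F'\|_{L^1(I\times B')},$$
where $C$ and the ball $B'$ do not depend on $F'$. Replacing $F'$ by $F$ on the left costs the same amount. Letting $F'\to F$ shows that $\mathbf M$ is concentrated on trajectories.

*Step 2: in a bundle, $\gamma$ is almost surely a function of $\gamma_0$.*

Normalize $\mathbf P$ to be a probability measure. For bounded Borel $u$, the densities $f^u_t$ of the marginals of $u\mathbf P$ form a bounded weak solution, and $\mathbb E[u\mid\gamma_t]=f_t^u(\gamma_t)/f^1_t(\gamma_t)$. By Proposition 4.1, $\mathbb E[u\mid\gamma_t]=\mathbb E[u\mid\gamma_0]$ for almost every $t$. Take for $u$ the coordinates of $\gamma_\tau$. For almost every $t$,
$$\|\gamma_\tau-\mathbb E[\gamma_\tau\mid\gamma_0]\|_{L^2}=\|\gamma_\tau-\mathbb E[\gamma_\tau\mid\gamma_t]\|_{L^2}\le\|\gamma_\tau-\gamma_t\|_{L^2}.$$
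Let $t\to\tau$, and then let $\tau$ run through a countable dense set.

*Step 3: conclusion.* Let $\mathbf N$ be any measure on trajectories with marginals at most $C\,dz$. Its restrictions to the sets $\{\sup_t|\gamma_t|\le R\}$ are bundles. By Step 2, its conditional laws given $\gamma_0$ are therefore Dirac measures.

For $\mathbf N=\mathbf M$ this produces a flow which preserves $dz$. Taking for $\mathbf N$ the sum of the images of $dz$ under two flows proves uniqueness. Proposition 4.1, applied to the restrictions of $\mathbf M$, gives (4.4). ∎

## 5 Cores for Randomized Hamiltonian Monte Carlo

The core property depends neither on the refreshment nor on the weight $e^{-H}$.

**Lemma 5.1.** *Under Assumption 2.3 the following are equivalent.*

1. *The operator $X$ on $C_c^\infty$ has skew-adjoint closure in $L^2(dz)$.*
2. *The operator $X$ on $C_c^\infty$ has skew-adjoint closure in $L^2(\mu)$.*
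3. *The closure of $\mathcal A$ generates a strongly continuous semigroup on $L^2(\mu)$.*

*Proof.* Let $\mathcal D$ consist of the compactly supported $\phi\in H^1\cap L^\infty$ with $\nabla_p\phi\in L^\infty$. Since $F\in L^2_{\rm loc}$, mollification shows that $X$ has the same closure on $\mathcal D$ as on $C_c^\infty$, in both spaces. Multiplication by $e^{-H/2}$ is unitary from $L^2(\mu)$ to $L^2(dz)$, maps $\mathcal D$ onto itself and commutes with $X$. So (1) and (2) are equivalent.

By (S2), (2) implies (3). Conversely, (3) and (S2) imply that $\overline X$ is a generator, so $\lambda-X$ has dense range for large $\lambda$. The flip $p\mapsto-p$ conjugates $X$ to $-X$, and (2) follows from (S1). ∎

**Theorem 5.2.** *Let Assumptions 2.1 and 2.3 hold. Then the Liouville operator on $C_c^\infty(\mathbb R^{2d})$ has skew-adjoint closure in $L^2(dz)$ and in $L^2(\mu)$, and $e^{t\overline X}\phi=\phi\circ\varphi_t$. For all $\lambda_{\rm ref}\ge0$ and $\alpha\in[0,1]$, the RHMC process is well defined and leaves $\mu$ invariant. Its semigroup $P_t$ is strongly continuous on $L^2(\mu)$, and $C_c^\infty(\mathbb R^{2d})$ is a core of its generator $\mathcal L$.*

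*Proof.* By Theorem 4.2 the flow is defined for all $t\ge0$. Let $\lambda=\pm1$, and let $f\in L^2(dz)$ be orthogonal to $(\lambda-X)C_c^\infty$. Then $e^{\lambda t}f$ is a weak solution, so $e^{\lambda t}f\circ\varphi_t=f$ for almost every $t$ by (4.4). Since $\varphi_t$ preserves $dz$, comparing norms gives $f=0$. By (S1) and Lemma 5.1, $\overline X$ is skew-adjoint in both spaces.

For $f_0\in L^2(dz)$, the function $e^{-t\overline X}f_0$ is a weak solution. Hence $(e^{-t\overline X}f_0)\circ\varphi_t=f_0$ for almost every $t$. The isometries $\phi\mapsto\phi\circ\varphi_t$ are strongly continuous in $t$, because trajectories are continuous. So the identity holds for all $t\ge0$, and $e^{t\overline X}\phi=\phi\circ\varphi_t$.

The function $e^{-H/2}$ lies in $\ker X^*=\ker\overline X$. Therefore $\varphi_t$ preserves $H$ and $\mu$, and the formula for $e^{t\overline X}$ carries over to $L^2(\mu)$. Conditioning on the number and the times of the refreshments expresses $P_t$ as the Dyson–Phillips series for the perturbation of $\overline X-\lambda_{\rm ref}$ by $\lambda_{\rm ref}Q$. Thus $P_t$ preserves $\mu$, and $\mathcal L=\overline{\mathcal A}$ by (S2). ∎

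## 6 A potential for which test functions are not a core

**Theorem 6.1.** *For every $d\ge2$ there is $U\in C^1(\mathbb R^d)$, equal to $|q|^2/2$ plus a constant outside a ball, with the following properties.*

1. *$\nabla U$ is locally Hölder continuous of every order $\beta<1/2$. In particular, $\nabla U\in H^s_{\rm loc}$ for all $s<1/2$.*
2. *More than one trajectory starts from each point of a set of positive Lebesgue measure.*
3. *For all $\lambda_{\rm ref}$ and $\alpha$, no generator of a strongly continuous semigroup on $L^2(\mu)$ extends $\mathcal A$ and has $C_c^\infty$ as a core.*
4. *Weak solutions are not determined by their data.*

A thin circular ridge of width $\ell$ and slope $\ell^\beta$ deflects a grazing particle by about $\ell^{\beta+1/2}$. For $\beta<1/2$ this is much larger than $\ell$, so ridges of one width can separate two particles by more than the width of the next, coarser ridges. We use random heights to show that this happens at every scale.

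*Proof.* **Step 1: the potential.** We first work in the plane. For $n\ge n_0$ put
$$R_n=2^{-n},\qquad\ell_n=2^{-n^2},\qquad A_n=2^{10n}\ell_n^{1/2}.$$
The constants $c,C$ below do not depend on $n_0$, which is chosen large. Note that $A_n$ and $\ell_n$ decay faster than every power of $R_n$.

*Row $n$* consists of the open discs of radius $R_n$ with centres $(4R_n,2kR_n)$, $k\in\mathbb Z$. All discs in all rows are disjoint. Fix a nonzero $g\in C_c^\infty(0,1)$ with $g\ge0$. In a disc $D$ of row $n$ with centre $c_D$, define
$$V_n(q)=A_n\ell_n\sum_{i=1}^{R_n/\ell_n-1}\omega_{D,i}\;g\Big(\frac{|q-c_D|}{\ell_n}-i\Big),$$
where the $\omega_{D,i}$ are independent and uniform on $[0,1]$. Put $V_n=0$ outside row $n$. Then $V_n$ is smooth, and
$$0\le V_n\le CA_n\ell_n,\qquad|\nabla V_n|\le CA_n,\qquad|D^2V_n|\le CA_n/\ell_n .$$
The $\beta$-Hölder norm of $\nabla V_n$ is at most $C2^{10n}\ell_n^{1/2-\beta}$. Hence $V^N=\sum_{n=n_0}^NV_n$ converges to a function $V$ in $C^{1,\beta}$, for every $\beta<1/2$ and every $\omega$.

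**Step 2: the initial points.** Consider the points $z$ with $-2<q_1<-1$, $|q_2|<1$, $1<p_1<2$ and $|p_2|<1/10$. Let $L_z$ be the line $q+\mathbb Rp$. Call $z$ *good* if, for all $n\ge n_0$, the distance from $L_z$ to each centre of row $n$ lies outside
$$[0,R_n^2]\cup[R_n-R_n^2,\,R_n+R_n^2].$$
For fixed $q_1$ and $p$, row $n$ excludes a set of values of $q_2$ of measure at most $CR_n$. So the set $\mathcal Z$ of good points has positive measure. For good $z$, the line $L_z$ crosses one or two discs of each row.

Fix $z\in\mathcal Z$ and follow the trajectory of $V^N$ up to time $4$. It meets the rows in the order $N,N-1,\dots,n_0$, and has left them all by time $4$. As long as it has only met rows of index at least $n$, its position and momentum are within $CA_n$ of the free motion. Since $A_n\ll R_n^4$, it crosses exactly those discs of these rows which $L_z$ crosses, once each and in the same order, for every $\omega$.

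The *impact parameter* $b$ at a disc is the distance from its centre to the incoming line. By conservation of energy and angular momentum, it is also the distance to the outgoing line. At each crossed disc of row $n$ we have
$$R_n^2/2\le b\le R_n-R_n^2/2 .$$

**Step 3: the effect of one ridge.** Consider such a disc $D$, and write $\ell=\ell_n$. Let $E\in[1/2,3]$ be the energy. In polar coordinates $(r,\vartheta)$ about $c_D$,
$$\dot r^2=2E\Big(1-\frac{b^2}{r^2}-\frac{V_n(r)}E\Big),\qquad|\dot\vartheta|=\frac{\sqrt{2E}\,b}{r^2}.$$
Since $V_n\ge0$, the particle never enters $\{r<b\}$. For $b+\ell\le r\le R_n$ we have $1-b^2/r^2\ge\ell>V_n/E$. So it crosses each of these radii once inwards and once outwards.

Take $i=\lfloor b/\ell\rfloor+2$. The ridge with index $i$ lies in $\{b+\ell<r<b+3\ell\}$. Vary its coefficient $\omega_{D,i}$ and keep the others fixed. The angle swept outside this ridge does not change. The angle swept inside it is
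$$\Theta=2\int_{i\ell}^{(i+1)\ell}\frac{b\,dr}{r^2\sqrt{1-b^2/r^2-V_n(r)/E}} .$$
On this interval $r\le2b$ and $1-b^2/r^2\le6\ell/b$. Therefore
$$\frac{\partial\Theta}{\partial\omega_{D,i}}=\frac{A_n\ell}E\int_{i\ell}^{(i+1)\ell}\frac{b\,g(r/\ell-i)\,dr}{r^2(1-b^2/r^2-V_n/E)^{3/2}}\ge cA_n\sqrt{\ell b}\ge c\,2^{9n}\ell_n .$$
Thus the outgoing line rotates about $c_D$ monotonically, at least at this speed.

Let $D'$ be the next disc crossed by $L_z$. The derivative of the signed distance from $c_{D'}$ to the outgoing line with respect to the angle of rotation is $\pm\langle c_{D'}-c_D,e\rangle$, where $e$ is the direction of that line. For the direction of $L_z$, this inner product is the distance between the midpoints of two disjoint chords of $L_z$. It is therefore at least half the length of the chord in $D$, which is at least $R_n^2$. The direction $e$ differs from that of $L_z$ by at most $CA_n$, so the inner product stays above $R_n^2/2$. The signed distance does not vanish, by Step 2. Hence the impact parameter $b_{D'}$ is a monotone function of $\omega_{D,i}$, with
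$$\Big|\frac{\partial b_{D'}}{\partial\omega_{D,i}}\Big|\ge c\,2^{7n}\ell_n.\tag{6.1}$$

**Step 4: the separation reaches the coarsest scale.** Let $N>n_0$, and compare the trajectories of $V^N$ and $V^{N-1}$ from $z\in\mathcal Z$. Let $D_0$ be the last disc of row $N$ crossed by $L_z$, and let $D_1,\dots,D_m$ be the later ones. Write $n(k)$ for the row of $D_k$, and $b_k,b_k'$ for the two impact parameters there. Let $\Omega_0$ be the sure event, and put
$$\Omega_k=\{|b_k-b_k'|\ge3\ell_{n(k)}\}\qquad(k\ge1).$$

The values $b_k,b_k'$ depend only on the coefficients in earlier discs. Condition on these and suppose that $\Omega_k$ holds. If $k\ge1$, select the ridge of Step 3 for the trajectory with the smaller impact parameter. The other trajectory does not reach this ridge. If $k=0$, select the ridge for the trajectory of $V^N$. It is absent from $V^{N-1}$.

Condition also on the other coefficients in $D_k$. The selected coefficient is still uniform. One of $b_{k+1},b'_{k+1}$ does not depend on it, and the other satisfies (6.1). With $n=n(k)$ we obtain
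$$\mathbb P(\Omega_k\setminus\Omega_{k+1})\le\frac{C\ell_{n-1}}{2^{7n}\ell_n}\le C2^{-5n}.$$
Each row occurs at most twice. For large $n_0$ it follows that $\mathbb P(\Omega_m)\ge1/2$, for all $N>n_0$ and all $z\in\mathcal Z$.

The last disc $D_m$ depends on $z$ but not on $N$. Let $b^N(z)$ be the impact parameter there for the potential $V^N$, and put
$$\mathcal Z_N=\{z\in\mathcal Z:\ |b^N(z)-b^{N-1}(z)|\ge3\ell_{n_0}\}.$$
Then $\mathbb E|\mathcal Z_N|\ge|\mathcal Z|/2$. By the reverse Fatou lemma we can fix $\omega$ with $\limsup_N|\mathcal Z_N|>0$.

Let $\varphi^N$ be the flow of $V^N$. If $\varphi^N_4(z)=(q,p)$, then $b^N(z)=|(q-c_{D_m})\wedge p|/|p|$. This is a uniformly Lipschitz function of the final state. So there is $\delta>0$ with
$$\limsup_{N\to\infty}\big|\{z\in\mathcal Z:\ |\varphi_4^N(z)-\varphi_4^{N-1}(z)|\ge\delta\}\big|>0.\tag{6.2}$$

**Step 5: conclusion.** In dimension $d\ge2$, take $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\{|q|\le20\}$. Up to the normalizing constant, put
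$$U(q)=\chi(q)V(q_1,q_2)+(1-\chi(q))\,|q|^2/2,$$
and define $U^N$ in the same way from $V^N$. Property (1) holds by Step 1. Replace $\mathcal Z$ by its product with the unit ball of the remaining $2(d-2)$ coordinates. The trajectories from $\mathcal Z$ stay in $\{|q|<20\}$ up to time $4$, and the remaining coordinates move freely. So (6.2) holds for the complete smooth flows $\varphi^N$ of $U^N$.

By (6.2), the sequence $\varphi^N_4(z)$ fails to converge for $z$ in a set of positive measure. Since $\nabla U^N\to\nabla U$ uniformly, the Arzelà–Ascoli theorem gives two different trajectories of $U$ from each such $z$. This proves (2).

Suppose that $X$ had skew-adjoint closure in $L^2(dz)$. The Liouville operators of $U^N$ converge to $X$ on $C_c^\infty$. By (S3), $\phi\circ\varphi_4^N$ would converge in $L^2(dz)$ for all $\phi\in C_c^\infty$. Taking $\phi$ equal to a coordinate function on a large ball contradicts (6.2). Lemma 5.1 now gives (3).

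By (S1) and the flip $p\mapsto-p$, there is $0\ne f\in L^2(dz)$ orthogonal to $(1-X)C_c^\infty$. Then $e^tf$ is a weak solution with datum $f$. Any weak limit point of $f\circ\varphi^N_{-t}$ in $L^2(I\times\mathbb R^{2d})$ is also a weak solution with datum $f$, and its norm at almost every time is at most $\|f\|_{L^2}$. This proves (4). ∎

## 7 Applications

Throughout this section, Assumptions 2.1 and 2.3 hold.

### 7.1 The leapfrog integrator

A leapfrog step $\Lambda_h$ applies the kick $p\mapsto p+\frac h2F(q)$, the drift $q\mapsto q+hp$, and the kick again. The classical convergence proof uses a Lipschitz force. The core property removes this requirement.

**Corollary 7.1.** *For every $t>0$, the iterates $\Lambda_{t/n}^n$ converge to $\varphi_t$ in $\mu$-probability. The energy error $H\circ\Lambda^n_{t/n}-H$ tends to zero in $\mu$-probability. In particular, the mean acceptance probability of Metropolis-adjusted Hamiltonian Monte Carlo in stationarity tends to one.*

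*Proof.* Drifts and kicks define strongly continuous unitary groups on $L^2(dz)$. Both generators contain $C_c^\infty$ in their domains, and their sum there is $X$. Hence $V_h\phi=\phi\circ\Lambda_h$ is unitary, and $(V_h\phi-\phi)/h\to X\phi$ for $\phi\in C_c^\infty$. By Theorem 5.2 and (S3),
$$\phi\circ\Lambda^n_{t/n}\to\phi\circ\varphi_t\quad\text{in }L^2(dz)\qquad\text{for all }\phi\in L^2(dz).$$
Every subsequence has a further subsequence along which this holds almost everywhere for all $\phi$ in a countable uniformly dense subset of $C_c(\mathbb R^{2d})$. This gives the first claim. For the second, take $\phi=e^{-H/2}$. The third follows by bounded convergence. ∎

### 7.2 Martingale problems

**Corollary 7.2.** *Let $Y$ be progressively measurable for a filtration $(\mathcal F_t)$, and suppose that the law of $Y_t$ is at most $C\mu$ for all $t$. Suppose that*
$$\phi(Y_t)-\int_0^t\mathcal A\phi(Y_r)\,dr$$
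*is a martingale for every $\phi\in C_c^\infty(\mathbb R^{2d})$. Then $Y$ is a Markov process with the RHMC semigroup $P_t$.*

*Proof.* We adapt [16, Theorem 4.4.1]. By Theorem 5.2 and the bound on the laws, the martingale property extends to $\operatorname{dom}(\mathcal L)$, with $\mathcal L$ in place of $\mathcal A$. Apply it to $u=(\lambda-\mathcal L)^{-1}\phi$, where $\lambda>0$ and $\phi\in C_c^\infty$. For bounded $\mathcal F_t$-measurable $G$ we get
$$\int_0^\infty e^{-\lambda r}\,\mathbb E[G\,\phi(Y_{t+r})]\,dr=\mathbb E[G\,u(Y_t)]=\int_0^\infty e^{-\lambda r}\,\mathbb E[G\,P_r\phi(Y_t)]\,dr .$$
Both integrands are continuous in $r$. Uniqueness of Laplace transforms gives $\mathbb E[\phi(Y_{t+r})\mid\mathcal F_t]=P_r\phi(Y_t)$. ∎
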